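# A Short Proof of the Price of Anarchy for Valid Utility Games with Blind and Isolated Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a valid utility game, agents use local utilities to maximize a nondecreasing, normalized, submodular objective, and every pure Nash equilibrium attains at least half of the optimum. Grimsman, Seaton, Marden and Brown studied what happens when $k$ of the $n$ agents are *blind* (they observe no one) or *isolated* (they are also unobserved), and stated that the pure price of anarchy is $\max\{1/(2+k),1/n\}$. We give a short, self-contained proof that it is $1/(2+k)$ if some agent observes another, and $1/n$ otherwise. This is their formula except when $k=n-1$ and some agent is blind, in which case their formula is false. The lower bound takes a three-step inequality and a count. The upper bound is attained exactly, for every $n$ and every mix of blind and isolated agents, by one construction with unit-value resources. The same inequality also gives a short proof of their result on marginal contribution utilities.

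## I. Introduction

A multiagent system can be controlled by giving each agent a utility function and letting the agents respond to one another [1]. The quality of such a design is measured by its price of anarchy, the worst ratio between the system objective at an equilibrium and at an optimum. For nondecreasing submodular objectives, Vetta [2] showed that this ratio is at least $1/2$ throughout the class of valid utility games.

Vetta's guarantee assumes that the agents see one another. The effect of missing observations has been studied for greedy algorithms [3], [4], and Grimsman, Seaton, Marden and Brown [5] took up the question for equilibria. Their main theorem gives the price of anarchy with $k$ blind or isolated agents as $\max\{1/(2+k),1/n\}$. Grimsman, Brown and Marden [6] later treated every observation graph with at least one edge. They obtained $1/(1+\tau)$, where $\tau$ counts the groups of agents that have the same information. These are the two closest proofs known to us. Other work addresses the fragility of the worst cases [7] and optimal utility design for separable objectives [8].

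This paper gives a simpler proof of the main theorem of [5]. Theorem 1 shows that, with $k$ blind or isolated agents and none disabled, the pure price of anarchy is $1/(2+k)$ if some agent observes another and $1/n$ otherwise. Both earlier proofs approach the bound through a limit of weighted games. Ours attains it in a game whose objective counts resources, and whose validity needs no calculation. It also covers the boundary values of $k$ that the proof in [5] omits. In one boundary case the formula in [5] is false, and we prove the correct value instead.

Does the argument also explain why marginal contribution utilities do better? Theorem 2 shows that it does. With those utilities and at least one blind agent, two terms of the count merge, which recovers the value $\max\{1/(1+k),1/n\}$ found in [5].

### A. Model Preliminaries

Let $N=\{1,\dots,n\}$ be the agents and $\mathcal R$ a finite set of resources. Agent $i$ has an action set $\mathcal A_i\subseteq 2^{\mathcal R}$ containing $\emptyset$, and $\mathcal A=\prod_i\mathcal A_i$. For $a\in\mathcal A$ and $J\subseteq N$, the *subprofile* $a_J$ is obtained by replacing the actions of agents outside $J$ with $\emptyset$. We abbreviate $a_{N\setminus\{i\}}$ to $a_{-i}$.

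The objective $W:2^{\mathcal R}\to\mathbb R$ is normalized ($W(\emptyset)=0$), nondecreasing, and submodular:

$$W(Y\cup Z)-W(Y)\le W(X\cup Z)-W(X)\qquad\text{for all } X\subseteq Y\subseteq\mathcal R,\ Z\subseteq \mathcal R .$$

As an argument of $W$, a profile stands for the union of its actions.¹

### B. Utility Design

Agent $i$ is assigned a utility $U_i:\mathcal A\to\mathbb R$. Its *marginal contribution* is $\mathrm{MC}_i(a)=W(a)-W(a_{-i})$.

**Definition 1** ([2], [5]). A game with an objective $W$ as above is a *valid utility game* if, for every $a\in\mathcal A$,

- (V1) $U_i(a)\ge \mathrm{MC}_i(a)$ for every $i$, and
- (V2) $\sum_i U_i(a)\le W(a)$.

Since $W$ is nondecreasing, (V1) makes all utilities nonnegative.

### C. Compromised Agents

Fix disjoint sets $B,I,D\subseteq N$ of *blind*, *isolated* and *disabled* agents. Put $K=B\cup I\cup D$ and $k=|K|$. A disabled agent is forced to play $\emptyset$. Any other agent $i$ observes the agents in

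$$O_i=\begin{cases}\emptyset, & i\in B\cup I,\\ N\setminus(I\cup\{i\}), & i\notin K.\end{cases}$$

It treats unobserved agents as absent, so it *perceives* the utility

$$\tilde U_i(a)=U_i\big(a_{O_i\cup\{i\}}\big).$$

The actions of blind and isolated agents still count toward $W$.

### D. Evaluating a Design: Price of Anarchy

A profile $a$ is a *pure Nash equilibrium* if disabled agents play $\emptyset$ and every other agent satisfies $\tilde U_i(a)\ge\tilde U_i(b_i,a_{-i})$ for all $b_i\in\mathcal A_i$. For fixed $n,B,I,D$, define

$$\mathrm{PoA}=\inf\frac{W(a)}{\max_{b\in\mathcal A}W(b)},$$

where the infimum runs over valid utility games with a positive optimum and over their pure Nash equilibria $a$. We write $\mathrm{PoA}^{\mathrm{MC}}$ for the same infimum restricted to games with $U_i=\mathrm{MC}_i$ for all $i$.

## II. Results

### A. Denied Observations in Valid Utility Games

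**Theorem 1.** *If $D\neq\emptyset$, then $\mathrm{PoA}=0$. If $D=\emptyset$, then*

$$\mathrm{PoA}=\begin{cases}\dfrac1{2+k}, & \text{if some agent observes another,}\\[2mm] \dfrac1n, & \text{otherwise.}\end{cases}$$

Before the proof, we relate this statement to earlier work. With $D=\emptyset$, no agent observes another exactly when $k=n$, or when $k=n-1$ and $B=\emptyset$. The value therefore equals $\max\{1/(2+k),1/n\}$, as stated in [5, Theorem 1], unless $k=n-1$ and $B\ne\emptyset$. In that case it is $1/(n+1)$, and Section III displays the smallest counterexample to the original formula. The worst case over *at most* $k$ blind or isolated agents is $1/(2+k)$ whenever $n\ge k+2$ or $n$ is unrestricted.

The first line of the formula, including the exceptional case, also follows from [6, Theorem 1]. Our contribution is the proof, which compares with the earlier ones as follows.

| | Proof in [5] | Proof in [6] | This proof |
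|---|---|---|---|
| Lower bound | eight steps | nine steps | three steps and a count |
| Worst-case objective | weighted coverage | area of overlapping boxes | number of resources |
| Worst-case utilities | equal share | MC, overwritten at $\tau$ profiles and checked there | one rule, valid by inspection |
| Limits taken | $\varepsilon,\delta\to0$, $n\to\infty$ | $\varepsilon\to0$ | none |
| Cases treated | $k\le n-2$ | some agent observes another | all |

The lower bound is Vetta's argument [2] in condensed form, and it groups agents by their information as in [6]. The one change of substance is that we start from the *observed* resources rather than from the whole equilibrium, so that the same inequality yields $1/n$.

The main simplification is in the upper bound. If each resource is credited to one of its users, the game is valid however that user is chosen, so we are free to choose a rule that leaves the agents indifferent. The layout with one common resource and private alternatives comes from [5]. Our action $\{0,1\}$ plays the part of the large box in [6], and priority rules for dividing welfare appear in [9].

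*Proof.* Suppose first that some agent is disabled. Let it be the only agent with a nonempty action, and take $W(X)=|X|$ and $U_i(a)=|a_i|$. This game is valid, its equilibrium has value $0$, and its optimum is positive. From now on, $D=\emptyset$.

*Lower bound.* Let $a$ be an equilibrium and $b$ any profile. Let $X$ be the set of resources used in $a$ by agents that someone observes. Then

$$
\begin{aligned}
W(b)-W(X)&\le\sum_i\big[W(b_i\cup a_{O_i})-W(a_{O_i})\big] &&(1)\\
&\le\sum_i\tilde U_i(b_i,a_{-i}) &&(2)\\
&\le\sum_i\tilde U_i(a). &&(3)
\end{aligned}
$$

For (1), add $b_1,\dots,b_n$ to $X$ one at a time. The final set contains $b$, and each $b_i$ is added to a superset of $a_{O_i}$, so monotonicity and submodularity apply. Step (2) is (V1), and step (3) is the equilibrium condition.

By (V2), nonnegativity and monotonicity, utilities evaluated at the same subprofile of $a$ add up to at most $W(a)$. The sum in (3) involves at most $k+1$ subprofiles: one for each compromised agent, and $a_{N\setminus I}$ for all the others. Since $W(X)\le W(a)$, we obtain $W(b)\le(2+k)W(a)$. If no agent observes another, then $X=\emptyset$ and the sum has $n$ terms, so $W(b)\le nW(a)$.

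*Upper bound.* If some agent observes another, call it agent 1. The agents that observe no one are then exactly the $k$ compromised agents, since all other uncompromised agents observe agent 1.

Take $\mathcal R=\{0,1,\dots,n\}$ and $W(X)=|X|$. Every agent may play $\emptyset$ or $\{0\}$. An agent $i$ that observes no one has the extra action $\{i\}$. Agent 1, if it observes someone, has the extra action $\{0,1\}$.

Credit each resource in use to the user whose action has the fewest elements, with ties going to the lowest index. Let $U_i$ be the number of resources credited to $i$. The utilities sum to $W$, and each agent is credited with every resource that it alone uses, so (V2) and (V1) hold.

The profile in which everyone plays $\{0\}$ has value $1$. It is an equilibrium, because opting out pays $0$ and:

- An agent $i$ that observes no one perceives $1$ from both $\{0\}$ and $\{i\}$.
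- Agent 1, if it observes someone, perceives $1$ from $\{0\}$, since it wins the tie. It also perceives $1$ from $\{0,1\}$, since it then loses resource $0$.
- Every remaining agent observes agent 1 and perceives $0$ from either of its actions.

When all the extra actions are played, the value is $2+k$ if some agent observes another, and $n$ otherwise. ∎

**Remark.** The simplification does not depend on the special observation structure. For arbitrary sets $O_i\subseteq N\setminus\{i\}$, not all empty, let $\tau$ be the number of distinct *views* $O_i\cup\{i\}$. The lower bound holds word for word with $\tau$ subprofiles, giving $W(b)\le(1+\tau)W(a)$.

For the upper bound, follow [6] in choosing one agent $i$ with each view $V$. Give only these agents an extra action, namely $\{i\}$ if $O_i=\emptyset$ and $\{0,i\}$ otherwise. Let $i$ win the tie at the profile where the agents in $V$ play $\{0\}$ and the rest opt out. When everyone plays $\{0\}$, each chosen agent perceives $1$ from both of its nonempty actions, and every other agent perceives $0$ from both of its actions. The extra actions cover $1+\tau$ resources. This proves [6, Theorem 1], again without a limit.

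### B. Marginal Contribution Utility

The inequality (1)–(3) also gives the second theorem of [5], without the auxiliary game used there. Our statement incorporates the case $k=n$, which [5] mentions within its proof.

**Theorem 2.** *If $D\ne\emptyset$, then $\mathrm{PoA}^{\mathrm{MC}}=0$. If $D=\emptyset$, then*

$$\mathrm{PoA}^{\mathrm{MC}}=\begin{cases}\max\{1/(1+k),\,1/n\}, & B\ne\emptyset,\\ \max\{1/(2+k),\,1/n\}, & B=\emptyset.\end{cases}$$

*Proof.* The example above with a disabled agent already uses marginal contributions, so assume $D=\emptyset$.

*Lower bound.* Theorem 1 gives the bound if $B=\emptyset$ or $k=n$. Otherwise, take an equilibrium $a$ and a blind agent $j$. Add the actions of the uncompromised agents to $a_B$ one at a time. By submodularity, adding $a_i$ raises $W$ by at least $\mathrm{MC}_i(a_{N\setminus I})=\tilde U_i(a)$. Since $\tilde U_j(a)=W(a_j)\le W(a_B)$, it follows that

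$$\tilde U_j(a)+\sum_{i\notin K}\tilde U_i(a)\le W(a_{N\setminus I})\le W(a).$$

Each of the other $k-1$ terms in (3) is at most $W(a)$. Hence $W(b)\le(1+k)W(a)$ for every profile $b$.

*Upper bound.* Take $W(X)=|X|$. Then $\mathrm{MC}_i$ counts the resources that only agent $i$ uses, so the game is valid. Every agent may play $\emptyset$ or $\{0\}$, and each $i\in K$ may also play $\{i\}$.

If $B\neq\emptyset$ or $k=n$, let everyone play $\{0\}$. Each compromised agent perceives $1$, its maximum. Any other agent observes a blind agent on resource $0$ and perceives $0$ from either action. This is an equilibrium of value $1$, and the optimum is $\min\{1+k,n\}$.

If $B=\emptyset$ and $k<n$, label an uncompromised agent as agent 1 and also allow it $\{1\}$. Let the agents in $K\cup\{1\}$ play $\{0\}$, and let the rest opt out. Each agent in $K\cup\{1\}$ observes no other user of resource $0$ and perceives $1$, its maximum. The rest observe agent 1 and perceive $0$ from either action. This is an equilibrium of value $1$, and the optimum is $\min\{2+k,n\}$. ∎

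## III. Example

We write out the game from Theorem 1 for $n=2$, with agent 1 uncompromised and agent 2 blind. Each entry is $(U_1,U_2)$, and $W$ is the sum of the two numbers.

| | $a_2=\emptyset$ | $a_2=\{0\}$ | $a_2=\{2\}$ |
|---|---|---|---|
| $a_1=\emptyset$ | $(0,0)$ | $(0,1)$ | $(0,1)$ |
| $a_1=\{0\}$ | $(1,0)$ | $\mathbf{(1,0)}$ | $(1,1)$ |
| $a_1=\{0,1\}$ | $(2,0)$ | $(1,1)$ | $(2,1)$ |

The blind agent reads its payoffs from the first row, where $\{0\}$ is a best response. In the middle column, $\{0\}$ is a best response for agent 1. The bold entry is therefore an equilibrium of value $1$, while the optimum is $3$. The ratio $1/3$ is below $\max\{1/(2+k),1/n\}=1/2$. The bound $1/n$ fails because a single action of agent 1 can be worth twice the equilibrium without offering that agent any gain.

## IV. Conclusion

When some agent observes another, the denominator $2+k$ has three sources: one unit for the observed resources, one for the uncompromised agents together, and one for each blind or isolated agent. A game that counts resources makes all of these estimates exact at once. Its equilibrium relies on ties, as the definition in [5] permits, and we make no claim about strict or mixed equilibria.

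---

¹ This set-function formulation is the one used in [6]. In [5], $W$ is introduced only on feasible profiles, but the proof evaluates it on unions of two profiles. Such an extension is necessary even for $k=0$. To see this, give each of two agents the nonempty actions $p_i$ and $q_i$, using four distinct resources. Let $W$ be $2$ on nonempty profiles that use only $p$'s, $6$ at $(q_1,q_2)$, and $3$ on the other nonempty profiles. Use marginal contributions, except that $U_1(p_1,p_2)=U_2(p_1,p_2)=1$. All the conditions hold on feasible profiles, yet $(p_1,p_2)$ is an equilibrium with ratio $1/3$.
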